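# A Short Proof of the Existence of Generalized Augmented Lagrange Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a nonlinear program in $\mathbb R^n$ with a valley-at-zero augmenting function. A theorem of Wang, Zhou and Tang states that a vector giving a local saddle point at every optimal solution is a generalized augmented Lagrange multiplier, provided that the Lagrangian satisfies a lower bound and the nearly feasible, nearly optimal points form a bounded set. We give a direct proof that uses one sequence and needs no auxiliary lemma, duality theorem or minimizer of the augmented Lagrangian. Two of the four conditions on the coupling functions are dropped. We make explicit a normalization that the original proof uses tacitly, and show that the statement is false without it. The normalization holds whenever the coupling functions vanish at the zero multiplier. The same argument gives a necessary and sufficient condition that does not require it.

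**Keywords:** generalized augmented Lagrange multipliers; saddle points; localization principle

**MSC:** 90C26; 90C46

## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be nonempty and closed, let $f:\mathbb R^n\to\mathbb R$ be lower semicontinuous, and let $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^l$ be continuous. We study the problem

$$(P)\qquad \min_{x\in\Omega} f(x)\quad\text{s.t.}\quad g(x)\le 0,\ \ h(x)=0 .$$

Its optimal value $v^*$ is assumed finite, and $X^*$ denotes its solution set. For $u=(y,z)\in\mathbb R^m\times\mathbb R^l$, the perturbation function and its augmented version are

$$v(u):=\inf\{f(x)\mid x\in\Omega,\ g(x)+y\le0,\ h(x)+z=0\},\qquad v_r(u):=v(u)+r\sigma(u),$$

where $\inf\emptyset=+\infty$ and $\sigma$ is an augmenting function (see Section 2).

Augmentation is a standard way to close the duality gap of a nonconvex problem. The augmenting function was quadratic in [1], convex in [2], level-bounded in [3], and of valley-at-zero type in [4]. An augmented Lagrange multiplier is the slope of an affine support of $v_r$ at the origin. Its existence has been studied for cone programming [5,6] and for semi-infinite programming [7,8]. Wang, Zhou and Tang [9] replaced the affine support with a nonlinear one, built from coupling functions $\phi_1:\mathbb R^m\times\mathbb R^m\to\mathbb R$ and $\phi_2:\mathbb R^l\times\mathbb R^l\to\mathbb R$.

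**Definition 1** ([9]). *We call $(\lambda,\mu)$ a generalized augmented Lagrange multiplier of $(P)$ if, for some $r\ge0$,*

$$v_r(y,z)\ge v_r(0,0)+\phi_1(\lambda,y)+\phi_2(\mu,z)\qquad\forall (y,z)\in\mathbb R^m\times\mathbb R^l. \tag{1}$$

We use two conditions on the coupling functions, for $i=1,2$:

- $(A_1)$ $\phi_i$ is continuous and $\phi_i(\cdot,0)=0$;
- $(A_2)$ $\phi_i$ is subadditive in its second argument.

Two growth conditions, $(A_3)$ and $(A_4)$, are also imposed in [9]. We do not need them.

The main results of [9], Theorems 5 and 6, derive (1) from local saddle points under a lower bound and a boundedness assumption. The proof of Theorem 5 rests on a sublevel-set lemma and on two duality theorems, one of which invokes a minimax theorem. Theorem 6, on unique solutions, is proved separately.

The passage from local to global saddle points also appears in [6,10,11]. Dolgopolik isolated it as the *localization principle*, first for penalty functions [12] and then for augmented Lagrangians [13–16]. His treatments are the closest and simplest earlier ones that we know. In [13] the coupling is bilinear, and the principle is preceded by a proposition on minimizing sequences. The abstract form [14] (Theorems 3.1–3.4) works with global minimizers of the merit function. To apply it, one must check that these exist and that their cluster points solve $(P)$.

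Our aim is to remove these intermediate steps. We keep the cluster-point idea of the localization principle, but apply it to pairs $(x,u)$ that witness the failure of (1). Such pairs exist as soon as (1) fails. The one strict inequality that they satisfy forces $u\to0$, drives $x$ to $X^*$, and contradicts the local saddle point property.

One correction to the statements in [9] is necessary. Their proofs use a normalization, called $(N)$ below, that does not follow from $(A_1)$–$(A_4)$. We list it as a hypothesis, and Example 1 shows that both theorems fail if it is omitted.

Section 2 fixes the notation. Section 3 contains the proof and the example. Section 4 turns the argument into a characterization of the multipliers.

## 2. Preliminaries

Throughout, $\sigma:\mathbb R^{m+l}\to[0,+\infty)$ has a *valley at zero*, meaning that

$$\sigma(0)=0,\qquad \inf\{\sigma(u)\mid \|u\|\ge\eta\}>0\quad\forall\eta>0 .$$

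Thus $\sigma(u_k)\to0$ implies $u_k\to0$. Continuity of $\sigma$ at the origin, also assumed in [9], is not used.

Collect the feasible points of all the perturbed problems in the set

$$\Gamma:=\{(x,u)\mid x\in\Omega,\ u=(y,z),\ g(x)+y\le0,\ h(x)+z=0\}.$$

For $x\in\Omega$, $(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^l$ and $r\ge0$, the generalized Lagrangian and the generalized augmented Lagrangian are

$$L_0(x,\lambda,\mu):=f(x)-\phi_1(\lambda,-g(x))-\phi_2(\mu,-h(x)),$$

$$L(x,\lambda,\mu,r):=\inf_{u:\,(x,u)\in\Gamma}\{f(x)-\phi_1(\lambda,y)-\phi_2(\mu,z)+r\sigma(u)\}.$$

**Definition 2.** *A triple $(x^*,\lambda^*,\mu^*)\in\Omega\times\mathbb R^m_+\times\mathbb R^l$ is a local saddle point of $L$ for $r$ if*

$$L(x^*,\lambda,\mu,r)\le L(x^*,\lambda^*,\mu^*,r)\le L(x,\lambda^*,\mu^*,r) \tag{2}$$

*for all $(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^l$ and all $x\in\Omega$ near $x^*$. It is a global saddle point if (2) holds for all such $(\lambda,\mu)$ and all $x\in\Omega$.*

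The normalization mentioned above is

$$(N)\qquad \sup_{(\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^l}L(x^*,\lambda,\mu,r)\ge f(x^*)\qquad\forall x^*\in X^*,\ r\ge0 .$$

It holds whenever $\phi_1(0,\cdot)=0$ and $\phi_2(0,\cdot)=0$, because then $L(x,0,0,r)\ge f(x)$. This covers the inner product and both families of nonlinear couplings constructed in [9]. In [9], $(N)$ is asserted in Equation (20) and used in Equations (44) and (59).

Fix $(\lambda^*,\mu^*)\in\mathbb R^m_+\times\mathbb R^l$ and put $\Phi(u):=\phi_1(\lambda^*,y)+\phi_2(\mu^*,z)$. By the definition of $v$, inequality (1) for this vector says exactly that

$$f(x)-\Phi(u)+r\sigma(u)\ge v^*\qquad\forall (x,u)\in\Gamma, \tag{3}$$

or equivalently that $L(\cdot,\lambda^*,\mu^*,r)\ge v^*$ on $\Omega$.

Finally, set

$$d(x):=\operatorname{dist}\big((g(x),h(x)),\ \mathbb R^m_-\times\{0\}^l\big),\qquad W(\varepsilon):=\{x\in\Omega\mid d(x)\le\varepsilon,\ f(x)-v^*\le\varepsilon\}.$$

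The function $d$ is continuous and vanishes exactly where $g\le0$ and $h=0$. If $(x,u)\in\Gamma$, then $(g(x),h(x))+u\in\mathbb R^m_-\times\{0\}^l$, so $d(x)\le\|u\|$.

## 3. Existence of Generalized Augmented Lagrange Multipliers

Hypotheses (a)–(c) below are those of [9] (Theorem 5). The parameter in (c) may be zero and may depend on the solution.

**Theorem 1.** *Let $\sigma$ have a valley at zero, and let $(A_1)$, $(A_2)$ and $(N)$ hold. Assume that*

*(a) $\displaystyle b:=\inf_{x\in\Omega}\Big\{L_0(x,\lambda^*,\mu^*)-\sup_{\xi\le0}\phi_1(\lambda^*,\xi)\Big\}>-\infty$;*

*(b) $W(\varepsilon_0)$ is bounded for some $\varepsilon_0>0$;*

*(c) for every $x^*\in X^*$, the triple $(x^*,\lambda^*,\mu^*)$ is a local saddle point of $L$ for some $r\ge0$.*

*Then $(\lambda^*,\mu^*)$ is a generalized augmented Lagrange multiplier of $(P)$.*

**Proof.** If not, then (3) fails for every $r=k\in\mathbb N$, so there are $(x_k,u_k)\in\Gamma$ with

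$$f(x_k)-\Phi(u_k)+k\sigma(u_k)<v^*. \tag{4}$$

Write $u_k=(\xi_k-g(x_k),\,-h(x_k))$ with $\xi_k\le0$. By $(A_2)$ and (a),

$$f(x_k)-\Phi(u_k)\ge L_0(x_k,\lambda^*,\mu^*)-\phi_1(\lambda^*,\xi_k)\ge b .$$

Hence $k\sigma(u_k)<v^*-b$, and the valley at zero gives $u_k\to0$. By (4) and $(A_1)$,

$$d(x_k)\le\|u_k\|\to0,\qquad f(x_k)-v^*<\Phi(u_k)\to0. \tag{5}$$

So $x_k\in W(\varepsilon_0)$ for large $k$, and by (b) a subsequence converges to some $\bar x\in\Omega$. From (5) we get $d(\bar x)=0$ and $f(\bar x)\le v^*$, that is, $\bar x\in X^*$.

Let $\bar r$ be the parameter that (c) provides at $\bar x$. For large $k\ge\bar r$ in the subsequence, $(N)$, (2), the definition of $L$ and (4) give

$$v^*\le L(\bar x,\lambda^*,\mu^*,\bar r)\le L(x_k,\lambda^*,\mu^*,\bar r)\le f(x_k)-\Phi(u_k)+k\sigma(u_k)<v^*,$$

a contradiction. $\square$

The unique-solution result [9] (Theorem 6) needs no separate argument.

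**Corollary 1.** *Let $\sigma$ have a valley at zero, and let $(A_1)$, $(A_2)$, $(N)$ and (a) hold. Assume that $X^*=\{x^*\}$, that $(x^*,\lambda^*,\mu^*)$ is a local saddle point of $L$ for some $r\ge0$, and that $\{x\in\Omega\mid d(x)\le\varepsilon_0\}$ is bounded for some $\varepsilon_0>0$. Then $(\lambda^*,\mu^*)$ is a generalized augmented Lagrange multiplier of $(P)$.*

**Proof.** The bounded set contains $W(\varepsilon_0)$, so Theorem 1 applies. $\square$

**Remark 1.** Global saddle points are an intermediate step in [9]. Here they are a by-product. Let $r$ satisfy (3) and let $x^*\in X^*$. Since $(x^*,0)\in\Gamma$,

$$L(x^*,\lambda,\mu,r)\le v^*\le L(x,\lambda^*,\mu^*,r)\qquad\forall x\in\Omega,\ (\lambda,\mu)\in\mathbb R^m_+\times\mathbb R^l .$$

Taking $(x,\lambda,\mu)=(x^*,\lambda^*,\mu^*)$ gives $L(x^*,\lambda^*,\mu^*,r)=v^*$. Hence (2) holds globally, with the same $r$ for all solutions.

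**Remark 2.** The individual ingredients are known. The bound on $k\sigma(u_k)$ is the classical estimate for penalty methods. For bilinear couplings, (3) appears in the proof of [13] (Proposition 4), and a condition that plays the role of $(N)$ is the first axiom of [15]. Inequality (3) can also be read as exactness of the penalty $\sigma(u)$ on $\Gamma$. In this form Theorem 1 is a relative of [14] (Corollary 4.1), which assumes a lower semicontinuous penalty.

The saving comes from starting with (4) and keeping the perturbation $u_k$ next to $x_k$. Nothing is minimized, so neither attainment nor semicontinuity of $L$ has to be checked. The two limits in (5) replace the sublevel-set lemma of [9] and the results on minimizing sequences needed in [13,14].

We now show that $(N)$ cannot be omitted, even under $(A_1)$–$(A_4)$.

**Example 1.** Let $n=m=l=1$, $\Omega=[-1,1]$, and

$$f(x)=x^2,\qquad g(x)=x-1,\qquad h(x)=0,$$

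$$\sigma(y,z)=y^2+z^2,\qquad \phi_1(\lambda,y)=(1+|\lambda|)y,\qquad \phi_2(\mu,z)=\mu z .$$

Then $X^*=\{0\}$ and $v^*=0$. Conditions $(A_1)$ and $(A_2)$ are clear. If $x>1$ and $y+g(x)\le0$, then $\phi_1(\eta,y)+\phi_2(0,z)\le\eta(1-x)$ for all $\eta>0$, which gives $(A_3)$ of [9]. If $\|u\|\ge1$, then $\phi_1(\lambda,y)+\phi_2(\mu,z)\le(1+|\lambda|+|\mu|)\sigma(u)$, which gives $(A_4)$.

Take $(\lambda^*,\mu^*)=(0,0)$. The expression in (a) equals $x^2+x-1$, so (a) holds. The boundedness assumptions hold because $\Omega$ is bounded. Choosing $u=(1/2,0)$ on the left and using $y^2-y\ge-1/4$ on the right, we find

$$L(0,\lambda,\mu,1)\le-\tfrac14\le L(x,0,0,1)\qquad\forall x\in\Omega,\ (\lambda,\mu)\in\mathbb R_+\times\mathbb R.$$

Thus $(0,0,0)$ is a global saddle point for $r=1$, and all the printed hypotheses of [9] (Theorems 5 and 6) are met.

However, $(0,(y,0))\in\Gamma$ for $0<y\le1$. For any $(\lambda,\mu)$ and $r$, inequality (1) would therefore require $ry^2\ge(1+|\lambda|)y$ for all such $y$, which is impossible. So this problem has no generalized augmented Lagrange multiplier. Condition $(N)$ fails because the saddle value is $-1/4<v^*$.

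## 4. A Necessary and Sufficient Condition

The concluding section of [9] asks for necessary and sufficient conditions based on the localization principle. The proof above supplies one, without $(A_2)$ or $(N)$. It is the counterpart, for nonlinear couplings, of Dolgopolik's criteria in [13,14].

**Theorem 2.** *Let $\sigma$ have a valley at zero and let $(A_1)$ hold. Then $(\lambda^*,\mu^*)$ is a generalized augmented Lagrange multiplier of $(P)$ if and only if both of the following hold:*

*(i) for some $r_0\ge0$ and $\varepsilon_0>0$, the function $L(\cdot,\lambda^*,\mu^*,r_0)$ is bounded below on $\Omega$ and the set $\{x\in W(\varepsilon_0)\mid L(x,\lambda^*,\mu^*,r_0)<v^*\}$ is bounded;*

*(ii) for every $x^*\in X^*$, there is $r\ge0$ such that $L(x,\lambda^*,\mu^*,r)\ge v^*$ for all $x\in\Omega$ near $x^*$.*

**Proof.** (Necessity). By (3), $L(\cdot,\lambda^*,\mu^*,r)\ge v^*$ on $\Omega$ for some $r$. This gives (ii). It also gives (i) with $r_0=r$, the set there being empty.

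(Sufficiency). Suppose that $(\lambda^*,\mu^*)$ is not a multiplier, and choose $(x_k,u_k)\in\Gamma$ satisfying (4). Then

$$L(x_k,\lambda^*,\mu^*,r)<v^*\qquad\text{whenever } k\ge r. \tag{6}$$

Let $b_0$ be the lower bound in (i). By (4), $(k-r_0)\sigma(u_k)<v^*-b_0$, so $u_k\to0$ and (5) holds. By (5) and (6), $x_k$ eventually lies in the bounded set in (i). Hence $\{x_k\}$ has a cluster point $\bar x$, and $\bar x\in X^*$ by (5). Now (6) contradicts (ii) at $\bar x$. $\square$

Under $(A_2)$, hypotheses (a) and (b) imply (i) with $r_0=0$. So when $(N)$ is not available, the conclusion of Theorem 1 holds, under its other hypotheses, exactly when (ii) does.

## 5. Conclusions

With the tacit normalization $(N)$ made explicit, both existence theorems of [9] follow from one compactness argument applied to pairs that violate the support inequality. The conditions $(A_3)$ and $(A_4)$ are unnecessary, lower semicontinuity of $f$ suffices, and global saddle points come as a consequence. Under $(A_1)$ and the valley-at-zero property alone, the same argument characterizes the generalized augmented Lagrange multipliers of $(P)$.
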